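# Lipschitz selections of minimal points with constants polynomial in the number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that a minimal point of a compact convex subset of $R^m$, ordered by a closed convex pointed cone, can be chosen as a Lipschitz function of the set. The constant is polynomial in $m$ and linear in a parameter measuring the opening of the cone. For the Pareto order the best constant lies between $c\sqrt m$ and $Cm^{15}$. In a Hilbert space, a Lipschitz choice on the compact convex sets of dimension at most $d$, $d\ge1$, exists if and only if the cone is normal. The constant then depends only on $d$ and on the normality constant. This covers the positive cone of $L^2$.

**Keywords:** vector optimization, stability, Lipschitz selection, Steiner point

## 1. Introduction

The minimum of a compact set of reals is a 1-Lipschitz function of the set. We investigate how much of this stability survives for minimal points of convex sets when the number of objectives is large or infinite.

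Let $Y$ be a real Hilbert space with norm $|\cdot|$ and closed unit ball $B$, and let $\mathcal K\subset Y$ be a closed convex pointed cone. A point $y\in A$ is *minimal*, $y\in Min_A$, if $A\cap(y-\mathcal K)=\{y\}$.

Bednarczuk (2002) sought a vector counterpart of the stability of optimal values by studying $M(u)=Min_{\Gamma(u)}$. Under convexity and compactness assumptions she proved that, if $\Gamma$ is upper and lower pseudo-Hölder of order $q$ and its containment rate at the reference point is at least $c\varepsilon^p$, then $M$ is Hölder calm of order $\min\{q,q/p\}$. Her approach to cones with empty interior needs a bounded base of the dual cone and leaves out $L^2$. For further results see Bednarczuk (2007), Lucchetti and Miglierina (2004) and, for linear problems, Cánovas et al. (2019).

Stability of the whole minimal set does require some assumption. In the Pareto order, the segment joining $(0,0)$ to $(1,-u)$ has one minimal point for $u=0$ and consists of minimal points for $u>0$. We therefore ask for a stable rule which picks *one* minimal point.

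Let $\mathcal C_d(Y)$ be the family of nonempty compact convex sets of dimension at most $d$, with the Hausdorff metric $d_H$. We say that $s:\mathcal C_d(Y)\to Y$ is

(S1) a *selection*, if $s(A)\in A$ for all $A$,

(S2) a *minimal selection*, if $s(A)\in Min_A$ for all $A$.

The Steiner point $st(A)$ is a selection with Lipschitz constant $O(\sqrt d)$; see Schneider (2014) and, for Banach space analogues, Shvartsman (2004). Every selection on $\mathcal C_m(R^m)$ has Lipschitz constant at least $c\sqrt m$ (Przesławski and Yost, 1989). The Steiner point, however, lies in the relative interior of the set. Minimizing a fixed smooth scalarizing function gives minimal points, but with Hölder order at most $1/2$ (Example 4.1). For continuous selections of solutions to variational inequalities see Han and Pang (2023).

Suppose that
$$\langle\lambda,k\rangle\ge\rho|k|\quad\text{for }k\in\mathcal K,\qquad |\lambda|=1,\quad 0<\rho\le1.\tag{1}$$
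In $R^m$ such $\lambda$ and $\rho$ always exist. Theorem 4.1 gives a minimal selection on $\mathcal C_m(R^m)$ with Lipschitz constant $O(\rho^{-1}m^{14}\log^7m)$. Thus minimality can be added to the properties of the Steiner point at a polynomial cost in the constant. No containment property is needed, and $\operatorname{int}\mathcal K$ may be empty.

Theorem 5.1 treats cones for which (1) fails. It shows that a Lipschitz minimal selection on $\mathcal C_d(Y)$ exists exactly when $\mathcal K$ is normal, with a constant independent of $\dim Y$.

The construction has $N=O(m\log m)$ rounds. Each round either finishes or makes a set of approximate supporting functionals thin in a new direction. Multiplying the Lipschitz constants of such operations would give an exponential bound. To avoid this we begin each round with a smoothed proximal step, which almost removes the part of the inherited error that the rest of the round can detect. A round then multiplies this error by at most $1+1/N$.

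Several ingredients are classical. We use the proximal map of Moreau (1965) in the spirit of Brøndsted and Rockafellar (1965), Gibbs measures as in Kalai and Vempala (2006), the functional Steiner point (see Sellke, 2020), and a volume count of the kind used in cutting plane methods.

## 2. Sections of a convex function and their characterizing quantities

Let $D$ be the closed unit ball of $R^n$, $n\ge1$, and let $\mathcal G$ be the set of continuous convex functions on $D$, with the supremum norm. For $g\in\mathcal G$, $z\in R^n$ and $\ell\ge0$, define the *gap function* and the *section* by
$$e_z(p)=g(p)-\langle z,p\rangle-\min_D(g-\langle z,\cdot\rangle),\qquad S(z,\ell)=\{p\in D\mid e_z(p)\le\ell\}.$$
Clearly,
$$S(z',\ell)\subset S(z,\ell+2|z-z'|).\tag{2}$$
We write $\operatorname{wid}(S,v)=\max_{p,q\in S}\langle p-q,v\rangle$ and $|v|_H=\langle Hv,v\rangle^{1/2}$.

The first proposition collects standard estimates for log-concave measures.

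**PROPOSITION 2.1** *Let $V\in\mathcal G$, $\min V=0$. Let $\mu$ be the probability measure on $D$ with density proportional to $e^{-V}$, with mean $u$ and covariance $H$. Then, for all $v\in R^n$:*

(i) $V(u)\le2n$ *and* $(E_\mu V^2)^{1/2}\le5n$,

(ii) $|\langle p-u,v\rangle|\le6(n+\ell)|v|_H$ *whenever $V(p)\le\ell$ and $\ell\ge1$,*

(iii) $\operatorname{wid}(\{V\le3n\},v)\ge|v|_H/2$.

**Proof.** If $V(p_0)=0$, then $V((p+p_0)/2)\le V(p)/2$. A change of variables gives $E_\mu e^{V/2}\le2^n$. Hence $\mu(V>\ell)\le2^ne^{-\ell/2}$. Jensen's inequality and integration of this tail bound give (i).

Let $v\ne0$ and $X(q)=\langle q-u,v\rangle/|v|_H$. For (ii), put $\theta=1/(n+\ell)\le1/2$ and $F=\{|X|\le2\}$, so that $\mu(F)\ge3/4$. By convexity,
$$\mu((1-\theta)F+\theta p)\ge(1-\theta)^ne^{-\theta\ell}\mu(F)\ge\tfrac34e^{-2}>\tfrac1{16}\ge\mu(|X|>4).$$
Thus $|(1-\theta)X(q)+\theta X(p)|\le4$ for some $q\in F$, and $\theta|X(p)|\le6$.

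Finally, $X$ is log-concave with mean 0 and variance 1, so its density is at most 1 (Lovász and Vempala, 2007, Lemma 5.5). Since $\mu(V\le3n)\ge1/2$, (iii) follows. ■

Fix $a>0$, and let $\xi$ and $\vartheta$ be uniformly distributed on $aD$ and on the unit sphere, respectively. For a convex $G:R^n\to R$ put
$$w(G)=E\,\nabla G(\xi),\qquad\beta(G)=E\langle\nabla G(\xi),\xi\rangle.$$
By the divergence theorem, $w(G)=\frac naE[G(a\vartheta)\vartheta]$ and $\beta(G)=n(EG(a\vartheta)-EG(\xi))$. Consequently, if $G-G'$ differs from a constant by at most $\varepsilon$ on $aD$, then
$$|w(G)-w(G')|\le n\varepsilon/a,\qquad|\beta(G)-\beta(G')|\le2n\varepsilon.\tag{3}$$

**PROPOSITION 2.2** *Let $\beta=\beta(G)$ and $\tilde G=G-\langle w(G),\cdot\rangle$. Then $\beta\ge0$ and $\tilde G\ge G(0)-\beta$ on $R^n$. If $\beta>0$ and $b\ge0$, the set $\{\tilde G\le G(0)+b\beta\}$ contains no ball of radius greater than $(b+1)a$.*

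**Proof.** We have $E\nabla\tilde G(\xi)=0$ and $\beta=E\langle\nabla\tilde G(\xi),\xi\rangle\le aE|\nabla\tilde G(\xi)|$. For any $y$ and $r\ge0$,
$$\max_{y+rD}\tilde G\ge\tilde G(\xi)+\langle\nabla\tilde G(\xi),y-\xi\rangle+r|\nabla\tilde G(\xi)|.$$
Taking expectations, we get $\max_{y+rD}\tilde G\ge G(0)-\beta+r\beta/a$. All three assertions follow. ■

**PROPOSITION 2.3** *Let $D\supset\Sigma_0\supset\dots\supset\Sigma_N$ be nonempty compact convex sets and let $0<\omega\le1$. Suppose that for each $k<N$ there is a unit vector $v_k$ with $\operatorname{wid}(\Sigma_k,v_k)\ge4n\omega$ and $\operatorname{wid}(\Sigma_{k+1},v_k)\le\omega$. Then $2^N\le(3/\omega)^n$.*

**Proof.** Let $U_k$ be the unit ball of the norm $\operatorname{wid}(\Sigma_k,v)+\omega|v|$. These balls increase and lie between $D/3$ and $D/\omega$. The vector $x=v_k/(2\omega)$ belongs to $U_{k+1}$, and its $k$-th norm is at least $2n$.

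Let $b$ be the $(n-1)$-dimensional volume of the projection of $U_k$ onto $x^\perp$. Chords of $U_k$ parallel to $x$ have length at most $|x|/n$, so $\operatorname{vol}U_k\le b|x|/n$. The Steiner symmetral of $U_{k+1}$ with respect to $x^\perp$ contains the double cone over this projection with vertices $\pm x$. Hence $\operatorname{vol}U_{k+1}\ge2b|x|/n\ge2\operatorname{vol}U_k$. ■

## 3. Lipschitz choice of a subgradient

Our aim is to choose $z$, as a Lipschitz function of $g$, so that $g-\langle z,\cdot\rangle$ has a minimizer in the interior of $D$.

Let $N$ be the least positive integer with $2^N>(2688n^2N)^n$. Then $N=O(n\log2n)$. Put
$$\eta=\frac1{64N},\quad\kappa=\frac1{112nN},\quad a=\frac{\kappa\eta}{144n^2},\quad\Lambda=\frac{75n}{a\kappa^3},\quad T=(N\Lambda)^2.$$
In particular, $T\ge2n/\eta$, $T\ge1/\kappa$ and $\sqrt T\ge5n$. Let $\varphi:R\to[0,1]$ be the continuous function which equals 0 below $\kappa^2$, equals 1 above $2\kappa^2$, and is affine in between.

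For $g\in\mathcal G$ we define a mapping $\Phi_g(z,t)=(z',t')$ of $R^n\times R_+$ into itself. Put $\Phi_g(z,0)=(z,0)$. For $t>0$, put $\tau=t/T$ and perform two steps.

*Step 1.* The function
$$F(\zeta)=\tau\log\int_D\exp\big((\langle\zeta,p\rangle-g(p))/\tau\big)\,dp$$
is smooth and convex. Let $\bar z$ be the minimizer of $F(\zeta)+|\zeta-z|^2/(2t)$. Let $\mu,u,H$ correspond to $V=e_{\bar z}/\tau$ as in Proposition 2.1. Then $\nabla F(\bar z)=u$, $\nabla^2F(\bar z)=H/\tau$, and
$$\bar z+tu=z.\tag{4}$$

*Step 2.* Let $P=\varphi(H)$, in the sense of functional calculus. Define the convex function
$$G(y)=\min_{p\in D}\Big\{g(p)-\langle\bar z,p\rangle+\frac\tau\kappa|P(p-u-y)|\Big\},\qquad y\in R^n.\tag{5}$$
With $w=w(G)$ and $\beta=\beta(G)$, put
$$z'=\bar z+w,\qquad t'=\beta/\eta.$$

Since $G(y+v)-G(y)\le(\tau/\kappa)|Pv|$, we have
$$\langle w,v\rangle\le(\tau/\kappa)|Pv|\ \text{ for all }v,\qquad0\le\beta\le a\tau/\kappa\le\tau.\tag{6}$$
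If $p$ attains the minimum in (5), comparison with the point $u$ and Proposition 2.1(i) give
$$V(p)+\kappa^{-1}|P(p-u-y)|\le2n+|y|/\kappa.\tag{7}$$

**PROPOSITION 3.1** *Let $t>0$ and $(z',t')=\Phi_g(z,t)$.*

(i) $|z'-z|\le2t$, $t'\le t/2$, *and* $S(z',8t')\subset S(z,8t)$.

(ii) *If $S(z,\eta t)$ contains a point of norm at most $r$, then $S(z',\eta t')$ contains a point of norm at most $\sqrt{r^2+4\eta}+28n\kappa$.*

(iii) *If $t'>0$, there is a unit vector $v$ such that*
$$\operatorname{wid}(S(z,8t),v)\ge\kappa/2,\qquad\operatorname{wid}(S(z',8t'),v)\le\kappa/(8n).$$

**Proof.** (i) follows from (4), (6) and (2).

(ii) Let $p\in S(z,\eta t)$, $|p|\le r$. Since $u\in S(\bar z,2n\tau)$,
$$g(p)-\langle z,p\rangle\le g(u)-\langle z,u\rangle+\eta t,\qquad g(u)-\langle\bar z,u\rangle\le g(p)-\langle\bar z,p\rangle+2n\tau.$$
Adding these inequalities and using (4), we get $\langle u,u-p\rangle\le2\eta$. Hence $|u|^2\le r^2+4\eta$.

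Let $p^*$ attain the minimum in (5) for $y=0$. By (7), $|P(p^*-u)|\le2n\kappa$ and $V(p^*)\le2n$. By Proposition 2.1(ii),
$$|(I-P)(p^*-u)|\le18n\|H^{1/2}(I-P)\|\le18\sqrt2\,n\kappa.$$
Thus $|p^*-u|\le28n\kappa$, and it remains to show that $p^*\in S(z',\beta)$.

The function $\gamma(q)=g(q)-\langle\bar z,q\rangle-\langle w,q-u\rangle$ differs from $e_{z'}$ by a constant. By (6), $\gamma(p^*)\le G(0)$. Taking $p=q$ and $y=q-u$ in (5), and using Proposition 2.2, we obtain
$$\gamma(q)\ge\tilde G(q-u)\ge G(0)-\beta\qquad\text{for }q\in D.\tag{8}$$
Hence $e_{z'}(p^*)\le\beta=\eta t'$.

(iii) Let $L$ be the range of $P$. Both $G$ and $\tilde G$ are invariant under translations from $L^\perp$. Since $\beta>0$, we have $L\ne\{0\}$.

Let $\Sigma'=S(z',8t')=S(z',8\beta/\eta)$. Since $\min\gamma\le G(0)$, (8) shows that $\tilde G\le G(0)+8\beta/\eta$ on $\Sigma'-u+L^\perp$. By Proposition 2.2, the projection of $\Sigma'$ onto $L$ has inradius at most $9a/\eta$ in $L$. By John's theorem, the minimal width of this projection is at most $2n$ times its inradius. So there is a unit vector $v\in L$ with
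$$\operatorname{wid}(\Sigma',v)\le18na/\eta=\kappa/(8n).$$
On the other hand, $|v|_H\ge\kappa$ because $v\in L$, and $S(\bar z,3n\tau)\subset S(z,8t)$ by (2). Proposition 2.1(iii) completes the proof. ■

The next estimate is what keeps the final constant polynomial.

**PROPOSITION 3.2** *Equip $R^n\times R$ with the norm $\|(z,t)\|=|z|+|t|$. Then*
$$\|\Phi_{g_1}(z_1,t_1)-\Phi_{g_0}(z_0,t_0)\|\le\Big(1+\frac1N\Big)\Delta+2\sqrt T\,\delta,$$
*where $\Delta=\|(z_1,t_1)-(z_0,t_0)\|$ and $\delta=\|g_1-g_0\|_\infty$.*

**Proof.** By Proposition 3.1(i), $\Phi_g(z,t)\to(z,0)$ as $t\to0$, so we can assume that $t_0,t_1>0$. Join the data by the segment $(g_s,z_s,t_s)$, $0\le s\le1$. By the implicit function theorem applied to (4), the quantities $\bar z,u,H$ are $C^1$ in $s$. Fix $s_0$, denote derivatives at $s_0$ by dots, and put
$$x=\dot{\bar z},\qquad\psi=\dot g-\dot\tau V,\qquad\Theta=\delta+\Delta/\sqrt T.$$
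Let $\varepsilon$ be the standard deviation of $\psi$ under $\mu$. By Proposition 2.1(i),
$$\varepsilon\le\delta+5n\Delta/T\le\Theta.$$

Up to an additive constant, the derivative of the logarithm of the density of $\mu$ is $(\langle x,\cdot\rangle-\psi)/\tau$. Therefore $\tau\dot u=Hx-\operatorname{Cov}_\mu(p,\psi)$, and (4) gives
$$x+THx=\dot z-\dot tu+T\operatorname{Cov}_\mu(p,\psi).$$
Taking the scalar product with $x$, we get
$$|x|^2+T|x|_H^2\le\Delta|x|+T\varepsilon|x|_H.$$
By the Cauchy–Schwarz inequality, $(|x|^2+T|x|_H^2)^{1/2}\le\Delta+\sqrt T\varepsilon$. In particular,
$$|x|\le\Delta+\sqrt T\delta+5n\Theta,\qquad|x|_H\le2\Theta.\tag{9}$$

The standard deviation of $\langle x,\cdot\rangle-\psi$ is thus at most $3\Theta$. The derivatives $\tau\dot u$ and $\tau\dot H$ are the covariances of this function with $p$ and with $(p-u)\otimes(p-u)$, respectively. Hence
$$\tau|\dot u|\le3\Theta,\qquad\tau\|\dot H\|_{HS}\le12\Theta,\qquad|\dot\tau|\le\Theta.\tag{10}$$
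A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Hilbert–Schmidt norm. So
$$\|P_s-P_{s_0}\|\le\kappa^{-2}\|H_s-H_{s_0}\|_{HS}.\tag{11}$$

Now let $|y|\le a$, and write $\Psi_s(p,y)$ for the expression minimized in (5). The difference $G_s(y)-G_{s_0}(y)$ lies between the values of $\Psi_s(p,y)-\Psi_{s_0}(p,y)$ at a minimizer for $s$ and at a minimizer for $s_0$. By (7), each minimizer lies in the corresponding set $\{V\le3n\}$. By Proposition 2.1(ii), (9), and the continuity of $u$ and $H$, both minimizers satisfy
$$|\langle p-u_{s_0},x\rangle|\le48n\Theta+o(1)\qquad(s\to s_0),$$
uniformly in $y$. Also $|p-u-y|\le3$ and $\|P\|\le1$. By (10) and (11),
$$\begin{aligned}
&\limsup_{s\to s_0}\ \sup_{|y|\le a}\frac{|G_s(y)-G_{s_0}(y)+\langle\bar z_s-\bar z_{s_0},u_{s_0}\rangle|}{|s-s_0|}\\
&\qquad\le\delta+48n\Theta+\kappa^{-1}(3+36\kappa^{-2}+3)\Theta\le37\kappa^{-3}\Theta.
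\end{aligned}$$

By (3) and (9), the pointwise Lipschitz constant of $s\mapsto\Phi_{g_s}(z_s,t_s)$ at $s_0$ is at most
$$|x|+\Big(\frac na+\frac{2n}\eta\Big)37\kappa^{-3}\Theta\le\Delta+\sqrt T\delta+\Lambda\Theta\le\Big(1+\frac1N\Big)\Delta+2\sqrt T\delta.$$
This holds at every $s_0\in[0,1]$, and the assertion follows. ■

**THEOREM 3.1** *There is a mapping $\sigma:\mathcal G\times R^n\to R^n$, commuting with orthogonal transformations, such that*

(i) *$g-\langle\sigma(g,z),\cdot\rangle$ attains its minimum over $D$ at a point of norm at most $1/2$,*

(ii) *$\sigma(g,z)=z$ if $0$ minimizes $g-\langle z,\cdot\rangle$,*

(iii) *with an absolute constant $C$,*
$$|\sigma(g,z)-\sigma(\hat g,\hat z)|\le Cn^{14}\log^7(2n)\,\|g-\hat g\|_\infty+Cn\log(2n)\,|z-\hat z|.$$

**Proof.** Put $z_0=z$, $t_0=e_z(0)/\eta$, $(z_{k+1},t_{k+1})=\Phi_g(z_k,t_k)$, and $\sigma(g,z)=z_N$. Orthogonal equivariance and (ii) are immediate.

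If $t_N>0$, then all $t_k$ are positive. By Proposition 3.1, the sets $S(z_k,8t_k)$ then satisfy the assumptions of Proposition 2.3 with $\omega=\kappa/(8n)$. This gives $2^N\le(2688n^2N)^n$, contrary to the choice of $N$. Hence $t_N=0$.

We have $0\in S(z_0,\eta t_0)$. By Proposition 3.1(ii) and induction, $S(z_k,\eta t_k)$ contains a point of norm at most $2\sqrt{k\eta}+28kn\kappa$. For $k=N$ this bound equals $1/2$, which proves (i).

Let $\delta=\|g-\hat g\|_\infty$. The two initial pairs are at distance at most $65N|z-\hat z|+128N\delta$. Since $(1+1/N)^N<3$, Proposition 3.2 shows that the final pairs are at distance at most
$$3\big(65N|z-\hat z|+128N\delta+2N\sqrt T\delta\big).$$
Finally, $N\sqrt T=N^2\Lambda=O(n^7N^7)$. ■

## 4. Lipschitz selections of minimal points in finite dimensions

**THEOREM 4.1** *Let $m\ge2$, let $\lambda\in R^m$ be a unit vector and let $0<\rho\le1$. There is a mapping $s:\mathcal C_m(R^m)\times R^m\to R^m$, commuting with the orthogonal transformations which fix $\lambda$, such that*

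(i) *$s(A,y)$ is a minimizer of $\langle\lambda+v,\cdot\rangle$ over $A$, for some $v\perp\lambda$ with $|v|\le\rho/2$,*

(ii) *$s(A,y)=y$ if $y$ is a minimizer of $\langle\lambda,\cdot\rangle$ over $A$,*

(iii) *with an absolute constant $C$,*
$$|s(A,y)-s(A',y')|\le\frac C\rho\,m^{14}\log^7m\;d_H(A,A')+Cm\log m\;|y-y'|.$$

*In particular, $s(A,y)\in Min_A$ for every cone $\mathcal K$ satisfying (1).*

**Proof.** Identify $\lambda^\perp$ with $R^n$, $n=m-1$, and let $\pi$ be the orthogonal projection onto it. Put
$$g_A(p)=\max_{b\in A}\langle\rho p-\lambda,b\rangle,\qquad z=\sigma(g_A,\rho\,\pi y),$$
$$s(A,y)=\frac z\rho+\lambda\max_{p\in D}\big(\langle z,p\rangle-g_A(p)\big).$$
By Theorem 3.1(i), the last maximum is attained at some $p$ with $|p|\le1/2$. Hence $z$ is a subgradient at $p$ of $g_A$, considered on the whole of $R^n$. Since $A$ is compact and convex, $z=\rho\,\pi b$ for some $b\in A$ attaining the maximum which defines $g_A(p)$. Then $\langle z,p\rangle-g_A(p)=\langle\lambda,b\rangle$, so $s(A,y)=b$. This proves (i), with $v=-\rho p$.

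In the situation of (ii), $\rho\,\pi y$ is a subgradient of $g_A$ at 0. Thus $z=\rho\,\pi y$, and the maximum equals $-g_A(0)=\langle\lambda,y\rangle$. Assertion (iii) follows from Theorem 3.1(iii), because $\|g_A-g_{A'}\|_\infty\le\sqrt2\,d_H(A,A')$.

Under (1), $\lambda+v$ is strictly positive on $\mathcal K\setminus\{0\}$, so its minimizers are minimal points. ■

For $\mathcal K=R^m_+$, condition (1) holds with $\lambda=m^{-1/2}(1,\dots,1)$ and $\rho=m^{-1/2}$. Together with the lower bound quoted in Section 1, this places the best Lipschitz constant of a Pareto minimal selection between $c\sqrt m$ and $Cm^{15}$. We do not determine the exact order.

**COROLLARY 4.1** *Let $\mathcal K\subset R^m$, $m\ge2$, satisfy (1), and let $U_0$ be a subset of a normed space. Let $\Gamma:U_0\rightrightarrows R^m$ have nonempty compact values, with $\Gamma(u)+\mathcal K$ convex and*
$$d_H(\Gamma(u),\Gamma(u'))\le L\|u-u'\|^q\qquad\text{for }u,u'\in U_0.$$
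*Then $M(u)=Min_{\Gamma(u)}$ has a selection which is Hölder of the same order $q$, with constant $Cm^{15}L/\rho$.*

**Proof.** Take $y(u)=s(\operatorname{conv}\Gamma(u),0)$. Passing to convex hulls does not increase $d_H$. The point $y(u)$ belongs to $\Gamma(u)+\mathcal K$ and is minimal in $\operatorname{conv}\Gamma(u)$. Hence it belongs to $\Gamma(u)$ and is minimal there. ■

**EXAMPLE 4.1** Let $f$ be a $C^2$ function on $R^m$, $m\ge2$, with $\nabla f(y)\ne0$, and let $v\perp\nabla f(y)$ be a unit vector. Consider the two segments
$$y+[-\varepsilon,\varepsilon]\,(v\pm b\varepsilon\nabla f(y)).$$
For a large fixed $b$ and small $\varepsilon$, the function $f$ increases along one of them and decreases along the other. The segments are at distance $O(\varepsilon^2)$, while the minimizers are at distance at least $2\varepsilon$. So minimizing $f$ does not give a Hölder selection of order greater than $1/2$.

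**EXAMPLE 4.2** The factor $1/\rho$ is necessary. Let $\mathcal K=\{k\mid\langle\lambda,k\rangle\ge\rho|k|\}$, and let $k_\pm=\rho\lambda\pm\sqrt{1-\rho^2}\,v$ with $v\perp\lambda$, $|v|=1$. The segments $[-k_\pm,k_\pm]$ are at distance at most $2\rho$. Their only minimal points, $-k_\pm$, are at distance $2\sqrt{1-\rho^2}$.

**EXAMPLE 4.3** Consider $m$-person bargaining problems, that is, compact convex sets $A\subset R^m_+$ containing the disagreement point 0 and a strictly positive vector. Rescale the coordinates so that each has maximum 1 on $A$, apply $s(\cdot,0)$ with $\lambda=-m^{-1/2}(1,\dots,1)$ and $\rho=m^{-1/2}$, and scale back. This solution is Pareto optimal, symmetric and scale covariant. It is $Cm^{15}$-Lipschitz on normalized problems. For comparison, the Kalai–Smorodinsky solution need not be Pareto optimal when $m\ge3$ (Roth, 1979).

## 5. Lipschitz selections of minimal points for normal cones in Hilbert spaces

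We return to an arbitrary Hilbert space $Y$, $\dim Y\ge2$, and fix $d\ge1$. For cones satisfying (1) the polynomial bound carries over.

**PROPOSITION 5.1** *Let $\lambda\in Y$ be a unit vector and let $0<\rho\le1$. There is a $Cd^{15}/\rho$-Lipschitz selection on $\mathcal C_d(Y)$ with property (i) of Theorem 4.1, where $C$ is absolute.*

**Proof.** If $\dim Y\le2d+3$, use Theorem 4.1. Otherwise compute $s(A,0)$ in any subspace of dimension $2d+3$ containing $A\cup\{\lambda\}$. Any two such subspaces are related by a linear isometry fixing $A\cup\{\lambda\}$ pointwise. By equivariance, and since $s(A,0)\in A$, the result does not depend on the subspace. Any two sets from $\mathcal C_d(Y)$ lie in a common subspace of this kind. ■

The cone $\mathcal K$ is *normal* with constant $\nu\ge1$ if $|k|\le\nu|k+k'|$ for all $k,k'\in\mathcal K$. Such a cone need not satisfy (1). We shall replace $\lambda$ by a functional which depends on $A$ and is uniformly positive only on the directions of $A$.

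In the rest of this section $c,C>0$ depend only on $d$ and $\nu$, and $h_W$ is the support function of $W$. The operators below have rank at most $2d$, so their operator and Hilbert–Schmidt norms are equivalent.

**PROPOSITION 5.2** *There is a $C$-Lipschitz mapping which assigns to each $W=-W\in\mathcal C_d(Y)$ a positive semidefinite operator $Q_W$, with range $\operatorname{span}W$, such that*
$$c\,h_W(v)\le|Q_Wv|\le C\,h_W(v)\qquad\text{for }v\in Y.$$

**Proof.** Let $\xi$ be a standard Gaussian vector in a finite-dimensional subspace $F\supset W$. Define an operator, equal to zero on $F^\perp$, by
$$J(W)=E[\nabla h_W(\xi)\otimes\xi]=E[h_W(\xi)(\xi\otimes\xi-I_F)].$$
The first formula shows that $J(W)$ does not depend on $F$. The second, obtained by integration by parts, shows that $J(W)$ is symmetric and $C$-Lipschitz in $W$. Since $\nabla h_W(\xi)\in W$, Bessel's inequality gives $|J(W)v|\le h_W(v)$.

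Suppose that $W\subset B$, $|v|=1$ and $v/\sqrt d\in W$. Along every line parallel to $v$, the derivative of $h_W$ is nondecreasing and nonconstant. Hence
$$\langle J(W)v,v\rangle=E[\partial_vh_W(\xi)\langle\xi,v\rangle]>0.$$
Up to isometry, these pairs $(W,v)$ lie in $R^d$ and form a compact family. Therefore
$$\langle J(W)v,v\rangle\ge c\quad\text{for all such pairs.}\tag{12}$$

For general $W$ and $1\le j\le d$, put
$$a_j=\inf_{\dim L<j}\ \max_{y\in W}\operatorname{dist}(y,L),\qquad W_j=W\cap a_jB,\qquad Q_W=\Big(\sum_{j=1}^dJ(W_j)^2\Big)^{1/2},$$
where $L$ runs over linear subspaces. The numbers $a_j$ are 1-Lipschitz in $W$. By radial shrinking, the sets $W_j$ are 3-Lipschitz in $W$. The mapping $X\mapsto(X^*X)^{1/2}$ is $\sqrt2$-Lipschitz in the Hilbert–Schmidt norm (Araki and Yamagami, 1981). Applying this to $Xv=(J(W_j)v)_{j\le d}$, we see that $Q_W$ is $C$-Lipschitz. Also $|Q_Wv|\le\sqrt d\,h_W(v)$.

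For the lower bound, take John's ellipsoid $\mathcal E\subset W\subset\sqrt d\,\mathcal E$, with orthonormal axes $f_1,\dots,f_r$ and semiaxes $b_1\ge\dots\ge b_r>0$. Then $b_j\le a_j\le\sqrt d\,b_j$. Thus (12) applies to $W_j/a_j$ and every unit vector of $\operatorname{span}(f_1,\dots,f_j)$. Split $v$ into its projection onto this span and the remainder. With $v_i=\langle v,f_i\rangle$, we obtain
$$|Q_Wv|\ge|J(W_j)v|\ge c\,a_j|v_j|-\sqrt d\sum_{j<i\le r}a_i|v_i|.$$
Downward induction on $j$ gives $a_j|v_j|\le C|Q_Wv|$, and hence $h_W(v)\le C|Q_Wv|$. The two bounds show that $\ker Q_W=W^\perp$, which identifies the range. ■

**PROPOSITION 5.3** *Let $\mathcal K$ be normal with constant $\nu$, and let $\rho=(8\nu d)^{-d}$. To each positive semidefinite $Q$ of rank at most $d$ one can assign $\lambda_Q\in Y$ so that*

(i) *$|\lambda_Q|\le2$, and $\langle\lambda_Q,k\rangle\ge\rho|k|$ for $k\in\mathcal K\cap\operatorname{range}Q$,*

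(ii) *$Q\mapsto Q\lambda_Q$ is $C$-Lipschitz.*

**Proof.** For a unit vector $f$, the function
$$k\mapsto\sup\{\langle f,k'\rangle\mid k'\in\mathcal K\cap(k-\mathcal K)\}$$
is superlinear on $\mathcal K$ and at most $\nu|k|$. By the Hahn–Banach sandwich theorem, it is majorized on $\mathcal K$ by a linear functional of norm at most $\nu$. Adding the functionals for $f$ and $-f$, we get one of norm at most $2\nu$ which majorizes $|\langle f,\cdot\rangle|$ on $\mathcal K$.

Put $b=4\nu d$. Summing over eigenvectors, we find for each symmetric $X$ of rank at most $2d$ a vector $\mu_X$ with
$$|\mu_X|\le b\|X\|,\qquad\langle\mu_X,k\rangle\ge|Xk|\quad\text{for }k\in\mathcal K.$$
For positive semidefinite $X$ of rank at most $d$, consider the nonempty weakly compact convex set
$$\mathcal L(X)=\{\mu\in Y\mid|\mu|\le2b\|X\|,\ \langle\mu,k\rangle\ge|Xk|\text{ for }k\in\mathcal K\}.$$
Let $\delta=\|X-X'\|>0$, $\theta=3\delta/(\|X'\|+3\delta)$ and $\mu\in\mathcal L(X)$. The vector
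$$(1-\theta)(\mu+\mu_{X-X'})+\theta\mu_{X'}$$
belongs to $\mathcal L(X')$ and lies within $10b\delta$ of $\mu$. So $\mathcal L$ is $C$-Lipschitz with respect to $d_H$. Since $\mathcal L(X)\subset2b\|X\|B$, the same is true of
$$\mathcal W(X)=\|X\|^{-1}X\mathcal L(X)\in\mathcal C_d(Y),\qquad\mathcal W(0)=\{0\}.$$
For $X\ne0$, choose $\ell(X)\in\|X\|^{-1}\mathcal L(X)$ with $X\ell(X)=st(\mathcal W(X))$.

Let $Q$ have rank $r$ and positive eigenvalues $q_1\ge\dots\ge q_r$, and put $q_j=0$ for $r<j\le d$. By functional calculus, define $X_j=\min(Q,q_j)$. Each $X_j$ is $C$-Lipschitz in $Q$, and $\|X_j\|=q_j$.

For $j\le r$, let $\Pi_j$ multiply an eigenvector of $Q$ with eigenvalue $q$ by $1-q_j/q$ if $q>q_j$, and by 0 otherwise. Then $Q(I-\Pi_j)=X_j$. Put
$$\lambda_Q=\sum_{j=1}^r(2b)^{-j}(I-\Pi_j)\ell(X_j).$$
We have $|\lambda_Q|\le2$ and
$$Q\lambda_Q=\sum_{j=1}^d(2b)^{-j}st(\mathcal W(X_j)),$$
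which proves (ii).

Let $k\in\mathcal K$, $x_0=0$ and $x_j=|X_jk|/q_j$ for $1\le j\le r$. We have $\Pi_1=0$, and for $j\ge2$ every eigenvalue greater than $q_j$ is at least $q_{j-1}$. Thus $|\Pi_jk|\le x_{j-1}$, and
$$\langle\lambda_Q,k\rangle\ge\sum_{j=1}^r(2b)^{-j}(x_j-2b\,x_{j-1})=(2b)^{-r}x_r.$$
If $k\in\operatorname{range}Q$, then $x_r=|k|$, and (i) follows. ■

**THEOREM 5.1** *Let $\mathcal K$ be a closed convex pointed cone in a real Hilbert space $Y$, and let $d\ge1$. A Lipschitz minimal selection on $\mathcal C_d(Y)$ exists if and only if $\mathcal K$ is normal. Its Lipschitz constant can then be bounded in terms of $d$ and the normality constant alone.*

**Proof.** The case $\dim Y\le1$ is trivial. Suppose that an $L$-Lipschitz minimal selection exists, and let $k,k'\in\mathcal K$. The segments $[-k,k]$ and $[-k',k']$ are at distance at most $|k+k'|$. Their only minimal points are $-k$ and $-k'$. Hence $|k-k'|\le L|k+k'|$, and $2|k|\le(L+1)|k+k'|$.

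Conversely, let $\mathcal K$ be normal. For $A\in\mathcal C_d(Y)$, put $Q=Q_{A-A}$ and
$$\hat A=\{(y,\langle\lambda_Q,y-st(A)\rangle)\mid y\in A\}\in\mathcal C_d(Y\times R).$$
We claim that $A\mapsto\hat A$ is $C$-Lipschitz. Let $\delta=d_H(A,A')$, and let $Q'$ correspond to $A'$. By Propositions 5.2 and 5.3,
$$h_{A-A}(\lambda_Q-\lambda_{Q'})\le C|Q(\lambda_Q-\lambda_{Q'})|\le C\big(|Q\lambda_Q-Q'\lambda_{Q'}|+2\|Q-Q'\|\big)\le C\delta.$$
If $y\in A$, $y'\in A'$ and $|y-y'|\le\delta$, the last coordinates of the corresponding points of $\hat A$ and $\hat A'$ differ by at most
$$h_{A-A}(\lambda_Q-\lambda_{Q'})+2|y-y'|+2|st(A)-st(A')|\le C\delta.$$
This proves the claim.

Apply Proposition 5.1 in $Y\times R$, with the unit vector $(0,1)$ and with $\rho$ from Proposition 5.3. Let $s(A)$ be the first component of the point selected from $\hat A$. Then $s$ is $C$-Lipschitz, and $s(A)$ minimizes $\langle\lambda_Q+v,\cdot\rangle$ over $A$ for some $v\in Y$ with $|v|\le\rho/2$.

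If $k\in\mathcal K$ and $s(A)-k\in A$, then $k\in\operatorname{range}Q$. Therefore
$$0\ge\langle\lambda_Q+v,k\rangle\ge\rho|k|/2.$$
Thus $k=0$, and $s(A)\in Min_A$. ■

If $\dim Y=\infty$, the bound on the dimension of the sets cannot be dropped, because of the lower bound $c\sqrt m$ in $m$-dimensional subspaces. For general normal cones our proof does not give a constant polynomial in $d$.

**EXAMPLE 5.1** The positive cone of $L^2(0,1)$ has empty interior, and neither it nor its dual has a bounded base. It is normal with $\nu=1$, so Theorem 5.1 applies. The same is true of $\ell^2_+$. Since $R^m_+$ is also normal with $\nu=1$, Pareto minimal points of $d$-dimensional compact convex sets in Euclidean $R^m$ can be selected with a Lipschitz constant independent of $m$.

## References

ARAKI H. and YAMAGAMI S. (1981) An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* **81**, 89–96.

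BEDNARCZUK E.M. (2002) Hölder-like properties of minimal points in vector optimization. *Control and Cybernetics* **31**, No. 3.

BEDNARCZUK E.M. (2007) Stability analysis for parametric vector optimization problems. *Dissertationes Math.* **442**.

BRØNDSTED A. and ROCKAFELLAR R.T. (1965) On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* **16**, 605–611.

CÁNOVAS M.J., LÓPEZ M.A., MORDUKHOVICH B. and PARRA J. (2019) Subdifferentials and stability analysis of feasible set and Pareto front mappings in linear multiobjective optimization. arXiv:1907.09985.

HAN S. and PANG J.-S. (2023) Continuous selections of solutions to parametric variational inequalities. Preprint, Optimization Online.

KALAI A.T. and VEMPALA S. (2006) Simulated annealing for convex optimization. *Math. Oper. Res.* **31**, 253–266.

LOVÁSZ L. and VEMPALA S. (2007) The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* **30**, 307–358.

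LUCCHETTI R.E. and MIGLIERINA E. (2004) Stability for convex vector optimization problems. *Optimization* **53**, 517–528.

MOREAU J.-J. (1965) Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93**, 273–299.

PRZESŁAWSKI K. and YOST D. (1989) Continuity properties of selectors and Michael's theorem. *Michigan Math. J.* **36**, 113–134.

ROTH A.E. (1979) An impossibility result concerning $n$-person bargaining games. *Int. J. Game Theory* **8**, 129–132.

SCHNEIDER R. (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

SELLKE M. (2020) Chasing convex bodies optimally. In: *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*, 1509–1518.

SHVARTSMAN P. (2004) Barycentric selectors and a Steiner-type point of a convex body in a Banach space. *J. Funct. Anal.* **210**, 1–42.
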